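# Total Flow-time under Knapsack Constraints: A Tight Logarithmic Bound for Unrelated Machines with Rare Migration

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider preemptive scheduling to minimize total flow-time when the scheduled jobs need only meet $d$ profit targets, called knapsack constraints. Bera, Das and Kumar gave an $O(\log P)$-approximation for one constraint on subset parallel machines, where $P$ is the ratio of the largest to the smallest processing time. We obtain the ratio $O(\log\min\{P,n\}+d^2)$ for $n$ jobs on arbitrary *unrelated* machines. The algorithm is randomized and allows migration, but the probability that a job migrates can be made any positive constant. Even without knapsack constraints, the best earlier ratio we know of is larger by a factor of $\sqrt{\log n}$. On subset parallel machines, also with different speeds, we obtain the same ratio deterministically and without migration. For one constraint, we show that it is NP-hard to approximate within $c\log P$ or $c\log n$ for some $c>0$, with or without migration.

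**Keywords:** Approximation algorithms, Unrelated machines, Flow-time, Scheduling with outliers

## 1 Introduction

In scheduling with outliers, every job carries a profit, and the scheduler may reject jobs as long as the accepted ones meet a profit target. We allow $d$ kinds of profit, each with its own target, and minimize the total flow-time of the accepted jobs.

Gupta et al. [11] gave a logarithmic approximation for identical machines and unit profits. Bera, Das and Kumar [6] obtained $O(\log P)$ for arbitrary profits, $d=1$, and subset parallel machines. There a job has one size and a set of machines on which it may run. We extend this bound to machines on which processing times are arbitrary, and show that its order cannot be improved.

### 1.1 Our Results and Techniques

Let OPT be the optimal total flow-time with preemption and migration. This is the benchmark of [6], and it is at most the non-migratory optimum. Let $P$ be the largest ratio between two finite processing times on the same machine, and put
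$$L=1+\lceil\log_2\min\{P,n^5\}\rceil .$$
Thus $L=O(\log P)$ and $L=O(\log n)$, where logarithms inside $O(\cdot)$ are taken to be at least 1. All our algorithms meet every profit target in full, and $d$ is part of the input.

**Theorem 1.1.** *For every $\eta\in(0,1/2]$ there is a randomized polynomial time algorithm for unrelated machines whose schedule has expected total flow-time $O(L\log(1/\eta)+d^2)\cdot\mathrm{OPT}$. The schedule may use migration, but each job runs on more than one machine with probability at most $\eta$.*

Machines are *subset related* if $p_{ij}\in\{p_j/s_i,\infty\}$, where $p_j$ is the size of job $j$ and $s_i$ is the speed of machine $i$.

**Theorem 1.2.** *A non-migratory schedule can be computed in polynomial time whose total flow-time is*

*(a) $O(L+d^2)\cdot\mathrm{OPT}$ on subset related machines, deterministically;*

*(b) $O(L\sqrt{\log n}+d^2)\cdot\mathrm{OPT}$ in expectation on unrelated machines, using the randomized real-arithmetic algorithm of [1] as a subroutine.*

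The main theorem of [6] follows from part (a) with unit speeds and $d=1$.

**Theorem 1.3.** *There is a constant $c>0$ such that the following hold, whether or not migration is allowed.*

*(a) On subset parallel machines with $d=1$, it is NP-hard to approximate within $c\log n$. For every sufficiently large fixed $P$, it is NP-hard to approximate within $c\log P$.*

*(b) On one machine with unit jobs, and with $d$ part of the input, it is NP-hard to approximate within $cd$.*

For fixed $d$ and $\eta$, Theorems 1.1 and 1.2(a) are therefore optimal up to constant factors unless $\mathrm{NP}\subseteq\mathrm{BPP}$. We do not obtain $O(L)$ on unrelated machines with no migration at all, and we leave a gap between $d$ and $d^2$.

The algorithm for Theorem 1.1 solves a convex relaxation and then takes three steps.

- It decides which jobs to accept, while leaving their assignment to machines fractional. All knapsack constraints are dealt with here, at an additive loss.
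- It rounds the assignment with *constant* error on every time interval. This is possible because a few jobs may remain split. We ensure that a piece of a job survives with probability at most twice its fractional value.
- It schedules the pieces so that no job runs on two machines at once. Every piece meets a deadline that was fixed before the rounding, so its cost can be charged to the relaxation.

### 1.2 Related Work

Scheduling with outliers goes back to Charikar and Khuller [7]. When all jobs must be scheduled, $O(\log P)$-approximations are known for identical machines [15], subset parallel machines [9] and subset related machines [10]. Garg and Kumar [9] proved $\Omega(\log P/\log\log P)$ hardness without migration. Theorem 1.3(a) follows their pattern of shrinking phases and a final stream of small jobs. Our gadget uses the knapsack constraint to withstand migration.

For unrelated machines, Bansal and Kulkarni [3] gave an $O(L\log n)$-approximation. Bansal, Rohwedder and Svensson [4] reduced the rounding problem to prefix discrepancy and proved an integrality gap of $O(L\sqrt{\log n})$. The algorithm of Aden-Ali [1] makes that bound constructive. These results need no migration, and we know of no better ratio that uses it. We know of no earlier flow-time guarantee for unrelated machines under a knapsack constraint.

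Several of our tools are borrowed. The moving window in Section 3 is due to Bárány and Grinberg [5]. Rounding one bit at a time comes from [16] and was applied to flow-time in [4]. The walk in Lemma 4.1 is a simple case of the confined walk of Smirnov and Vershynin [18]; see also [2]. The cycle rule in Section 5 adapts that of Dinitz, Garg and Goemans [8], whose method was applied to flow-time in [9]. The forest rounding is in the spirit of [14].

## 2 Preliminaries

Job $j$ has a release date $r_j\ge0$, processing times $p_{ij}\in\mathbb Q_{>0}\cup\{\infty\}$ and a profit vector $\pi_j\in\mathbb Q^d_{\ge0}$. Jobs are numbered in order of release. Running $j$ on machine $i$ for time $\tau$ completes a fraction $\tau/p_{ij}$ of it. At any time, a machine runs at most one job and a job runs on at most one machine.

The profits of the completed jobs must sum to at least $\Pi\in\mathbb Q^d_{\ge0}$ in every coordinate. The flow-time of a completed job is its completion time minus $r_j$. We assume that the instance is feasible and that $\Pi\neq0$.

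**Preprocessing.** Work of total length $\tau$ can be inserted into a schedule by running each part at the release date of its job and freezing all other activity meanwhile. This adds at most $\tau$ to each flow-time, and so at most $n\tau$ in total.

Let $p_j^{\min}=\min_i p_{ij}$. Guess the largest value $G$ of $p_j^{\min}$ among the jobs of an optimal schedule. For the correct guess, $G\le\mathrm{OPT}\le n^2G$. Discard the jobs with $p_j^{\min}>G$, and make two further changes.

- Set $p_{ij}=\infty$ whenever $p_{ij}>n^3G$. The optimal schedule spends at most $n^2G$ time on such pairs, so the fractions completed there sum to at most $1/n$. Redoing them on the fastest machines inserts work at most $G/n$. The optimum thus grows by at most $G$.
- Remove the jobs with $p_j^{\min}\le G/n^2$ and subtract their profits from $\Pi$. We insert them into the final schedule on their fastest machines, at a cost of at most $G$.

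For the correct guess, the new instance has optimum at most $2\,\mathrm{OPT}$. For every guess, its finite processing times lie in $(G/n^2,n^3G]$.

**Rows and assignments.** Put $\sigma_{ik}=2^k/s_i$, with $s_i=1$ for unrelated machines. Job $j$ has *class* $k$ on machine $i$ if $\sigma_{ik}/2<p_{ij}\le\sigma_{ik}$. These jobs, in their given order, form the *row* $(i,k)$. We consider only non-empty rows, and each machine has at most $L$ of them. A *segment* is a set of consecutive jobs of a row.

An *assignment* $x$ gives a value $x_{ij}\ge0$ to each pair with $p_{ij}<\infty$, such that $y_j:=\sum_i x_{ij}\le1$. It is *complete* if every $y_j$ is 0 or 1. The *volume* of a pair is $p_{ij}x_{ij}$. Let $U_i(x)$ be the total volume on machine $i$, and let $U(x)=\sum_iU_i(x)$. Let $A_{ik}([s,t],x)$ be the volume of row $(i,k)$ released in $[s,t]$.

The *priority order* on a machine sorts jobs by increasing class, and then by number. In the *fluid schedule* of $x$, each machine processes its released volume preemptively in priority order. This is only a tool for analysis, since it may run a job on several machines at once. In it, machine $i$ is busy for time $U_i(x)$. Its unfinished volume in classes at most $k$ at time $t$ is
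$$W_{ik}(t,x)=\max_{s\le t}\Big(\sum_{h\le k}A_{ih}([s,t],x)-(t-s)\Big).\tag{1}$$

**The relaxation.** Define
$$B(x)=\sum_{(i,k)}\frac1{\sigma_{ik}}\int_0^\infty W_{ik}(t,x)\,dt .$$
We use the program
$$\min\ U(x)+B(x)\quad\text{over assignments }x\text{ with }\sum_j y_j\pi_j\ge\Pi.\tag{CP}$$

**Lemma 2.1.** *(CP) can be solved in polynomial time. Its value is at most three times the total flow-time of any feasible schedule, migratory or not.*

*Proof.* Given a schedule, let $x_{ij}$ be the fraction of $j$ done on $i$. Then $U(x)$ is at most the total flow-time. At time $t$, the released volume of classes at most $k$ that the schedule has yet to do on $i$ is at least $W_{ik}(t,x)$. Divide by $\sigma_{ik}$ and sum over rows. Each released unfinished job contributes at most $\sum_i 2x_{ij}=2$. So $B(x)$ is at most twice the total flow-time.

At a release date, $W_{ik}$ is a maximum $w$ of at most $n$ affine functions of $x$. Its integral up to the next release date, $\Delta$ time units later, is
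$$\min\{u^2/2+\Delta z:\ u+z\ge w,\ u,z\ge0\}.$$
After the last release date the integral is $w^2/2$. Thus (CP) is a convex quadratic program of polynomial size, which can be solved exactly in polynomial time [12]. □

We solve (CP) for every guess $G$. We keep the guess and optimal solution $x^\star$ that minimize $Z:=U(x^\star)+B(x^\star)+G$. Then $Z\le7\,\mathrm{OPT}$.

We say that $x'$ has *excess* at most $e$ over $x$ in row $(i,k)$ if the volume of every segment of the row under $x'$ exceeds its volume under $x$ by at most $e\sigma_{ik}$.

**Lemma 2.2.** *If $x'$ has excess at most $e_{ik}\ge0$ over $x$ in each row $(i,k)$, then*
$$B(x')\le B(x)+2\sum_iU_i(x')\sum_ke_{ik}.$$

*Proof.* By (1), $W_{ik}(t,x')\le W_{ik}(t,x)+\sum_{h\le k}e_{ih}\sigma_{ih}$. The left side vanishes outside a set of times of measure $U_i(x')$. Integrate over that set and use $\sum_{k\ge h}\sigma_{ih}/\sigma_{ik}\le2$. □

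## 3 Selecting the Jobs

In this section we remove the knapsack constraints from the problem.

**Theorem 3.1.** *From $x^\star$ we can compute in polynomial time a complete assignment $x$ and a set $J_0$ of at most $d+1$ further jobs, such that $J_0$ and the jobs with $y_j=1$ together meet all profit targets. Moreover,*
$$U(x)\le U(x^\star),\qquad B(x)\le B(x^\star)+O(L+d^2)\,U(x^\star).$$

Call a variable $x_{ij}$ *floating* if $x_{ij}>0$ and $y_j<1$. The algorithm reads each row in order, and a row is *open* while it has unread jobs. The *window* of a row consists of its floating variables that have been read. Let $o_i$ be the current number of open rows of machine $i$.

> **Select.** Start with $x=x^\star$ and repeat:
>
> 1. While some open row $(i,k)$ has a window of size less than $1+\lceil (d+2)/o_i\rceil$, read its next job.
> 2. If no row is open and at most $d+1$ variables are floating, stop.
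> 3. Find a non-zero direction, supported on the windows, that preserves $\sum_jy_j\pi_j$, $U(x)$ and the total volume of each open row. Move along it until some variable stops floating.
>
> Figure 1: Algorithm for selecting the jobs

*Proof of Theorem 3.1.* Step 3 imposes $d+1$ equations, plus one per open row. If a machine has $o_i\ge1$ open rows, their windows hold at least $o_i+d+2$ variables. If no row is open, at least $d+2$ variables float. In either case there are more variables than equations, so the direction exists. It preserves $U$ and hence has a negative entry, so the move ends. A variable that stops floating never floats again. The algorithm therefore takes polynomial time.

Let $o_{ik}$ be the value of $o_i$ just before row $(i,k)$ closes, and put $w_{ik}=2+(d+2)/o_{ik}$. Since $o_i$ never increases, the window of this row never has more than $w_{ik}$ variables.

Fix a prefix of the row, and consider the moment when its last job is read. Until then the row was open and only read variables changed, so the prefix still has its original volume. Afterwards, the only variables of the prefix that change are those in the current window. The volume of the prefix thus ends within $w_{ik}\sigma_{ik}$ of its original value. Hence the excess in the row is at most $2w_{ik}$.

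For a fixed machine, the numbers $o_{ik}$ are distinct elements of $\{1,\dots,L\}$. Therefore
$$\sum_k2w_{ik}\le4L+2(d+2)(1+\ln L)=O(L+d^2).$$

At termination, let $J_0=\{j:0<y_j<1\}$. Each of these jobs has a floating variable, so $|J_0|\le d+1$. Accepting them in full meets the targets. Set their variables to zero, which increases no volume, and apply Lemma 2.2. □

**Corollary 3.2.** *Let $\gamma\ge1$. Suppose that for any complete assignment $x$ we can schedule the jobs with $y_j=1$ with expected total flow-time $O(B(x)+\gamma L\,U(x))$ and expected total processing time at most $U(x)$. Then we obtain an $O(\gamma L+d^2)$-approximation in which no other job migrates.*

*Proof.* Schedule the assignment of Theorem 3.1, and let $T$ be the total processing time. Run each job of $J_0$ on its fastest machine, in the earliest idle time after its release. Its flow-time is at most $T+(d+1)G$. Finally, insert the small jobs removed in preprocessing. The expected total is $O(\gamma L+d^2)Z$. □

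## 4 Flow-time Minimization on Unrelated Machines

We now prove Theorem 1.1. Throughout this section, $x$ is a complete assignment and jobs with $y_j=0$ are ignored.

### 4.1 The Rounding Algorithm

**Lemma 4.1.** *Given $v_1,\dots,v_T\in\mathbb Q^N$ with $\|v_t\|_1\le2$ and an integer $\rho\ge1$, we can sample $\varepsilon\in\{-1,0,1\}^T$ in polynomial time such that:*

- *$\mathbb E\,\varepsilon_t=0$ and $\Pr[\varepsilon_t=0]\le2^{-\rho}$ for all $t$;*
- *for every outcome and every interval $I$ of indices, $\|\sum_{t\in I}\varepsilon_tv_t\|_\infty\le4\rho$.*

*Proof.* First let $\rho=1$. Take a common denominator $D$ of the entries, and let $\Gamma$ be the set of points of $[0,4)^N$ whose coordinates are multiples of $1/D$. Start at a uniformly random $z\in\Gamma$. At step $t$, draw a uniform sign $\xi$. If $z+\xi v_t\in\Gamma$, move there and set $\varepsilon_t=\xi$. Otherwise stay and set $\varepsilon_t=0$.

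Each step has a symmetric transition matrix, so $z$ remains uniform. Hence
$$\Pr[\varepsilon_t=1]=\Pr[\varepsilon_t=-1]=\frac{|\Gamma\cap(\Gamma+v_t)|}{2|\Gamma|}\ge\frac12\Big(1-\frac{\|v_t\|_1}4\Big)\ge\frac14 .$$
The sum over an interval is the difference of two points of $\Gamma$, which gives the norm bound.

For general $\rho$, run $\rho$ rounds with fresh randomness, each on the vectors whose coefficient is still zero. □

**Lemma 4.2.** *We can sample in polynomial time a complete assignment $X$ of the same jobs as $x$ such that:*

*(a) for every outcome, $X$ has excess at most $25+4\lceil\log_2(1/\eta)\rceil$ over $x$ in every row;*

*(b) $\mathbb E X=x$;*

*(c) $\Pr[X_{ij}>0]\le2x_{ij}$ for all $i,j$;*

*(d) each job has more than one positive entry with probability at most $\eta$.*

*Proof.* Let $b=\lceil\log_2n\rceil$. For each job, lay its entries end to end on $[0,1)$ and overlay a randomly shifted grid of spacing $2^{-b}$. Let $X_{ij}$ be $2^{-b}$ times the number of grid points in the interval of $x_{ij}$. This preserves the sum and the expectations. Each entry changes by at most $1/n$, so the excess is at most 1. Declare all jobs *active*.

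We then run phases $h=b,b-1,\dots,1$. At the start of phase $h$, the entries of every active job are multiples of $2^{-h}$. They sum to 1, so the odd multiples among them can be grouped into at most $2^{h-1}$ pairs.

For a pair $\{i,i'\}$ of job $j$, with classes $k$ and $k'$, form a vector indexed by rows. It has entry $p_{ij}/\sigma_{ik}$ at $(i,k)$, entry $-p_{i'j}/\sigma_{i'k'}$ at $(i',k')$, and zeros elsewhere. List these vectors in job order and apply Lemma 4.1 with
$$\rho_h=3h+\lceil\log_2(1/\eta)\rceil .$$
If a pair receives coefficient $\varepsilon$, add $\varepsilon2^{-h}$ to $X_{ij}$ and subtract it from $X_{i'j}$. If any pair of a job receives 0, the job becomes inactive and is never changed again. The entries of the other active jobs are now multiples of $2^{-(h-1)}$. Entries stay non-negative, zero entries stay zero, and each job's sum stays 1.

A segment of a row corresponds to an interval of the list. So phase $h$ adds at most $4\rho_h2^{-h}$ to the excess, and summing over $h$ gives (a). Every update has conditional mean zero, which gives (b) at every stage.

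Whatever the state at the start of phase $h$, a given job becomes inactive in that phase with probability at most
$$2^{h-1}2^{-\rho_h}\le\eta\,2^{-2h-1}.$$
A job that remains active to the end is integral. This proves (d).

If $X_{ij}>0$ at the end, there are two possibilities. Either $X_{ij}=1$, or $j$ became inactive in a phase $h$ at whose start $X_{ij}\ge2^{-h}$. By Markov's inequality,
$$\Pr[X_{ij}>0]\le x_{ij}+\sum_{h\ge1}2^hx_{ij}\cdot\eta\,2^{-2h-1}\le2x_{ij}.$$
This proves (c). □

### 4.2 Building the Schedule

We call a pair with $X_{ij}>0$ a *piece*. Even a tiny piece keeps its whole job unfinished, so bounding volumes is not enough. We give each piece a deadline that depends only on $x$ and on a bound $e\ge0$ for the excess.

Put $\Lambda=2e+3$. For a pair $(i,j)$ of class $k$, let $H_{ij}$ consist of $j$ and all jobs before it in the priority order on $i$. A time is *free* for $(i,j)$ if, in the fluid schedule of $x$, machine $i$ has no released unfinished volume from $H_{ij}$. The deadline $c_{ij}$ is the first time by which $\Lambda\sigma_{ik}$ free time has passed since $r_j$.

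**Lemma 4.3.** *Let $X$ be complete, with excess at most $e$ over $x$ in every row. We can compute in polynomial time a valid schedule that runs each job $j$ on each machine $i$ for time $p_{ij}X_{ij}$ and finishes every piece $(i,j)$ by $c_{ij}$.*

*Proof.* We first assign processing rates. At every time, machine $i$ scans its released unfinished pieces in priority order. It gives piece $(i,j)$ rate $X_{ij}$, or all of its remaining unit capacity if that is less.

The rates on a machine sum to at most 1. The rates of a job sum to at most $\sum_iX_{ij}\le1$. Rates change only when a piece is released or finished. Between two such events, the rate matrix is a convex combination of polynomially many matchings by the Birkhoff–von Neumann theorem. Running these matchings in turn, as in [13], gives a valid schedule in which no piece finishes later. It remains to check the deadlines for the rates.

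Fix a piece $(i,j)$ of class $k$, and write $H=H_{ij}$ and $\sigma=\sigma_{ik}$. Call a time *saturated* if the rates of the pieces of $H$ on $i$ sum to 1. At an unsaturated time, every released unfinished piece of $H$ has its full rate. Their values $X_{ij'}$ then sum to less than 1, so their unfinished volume is at most $\sigma$.

Suppose the piece is unfinished at a free time $t\ge r_j$. Let $s\le r_j$ be minimal such that all of $[s,r_j)$ is saturated. At time $s$, at most $\sigma$ volume remains from pieces of $H$ released before $s$. During unsaturated times in $[r_j,t]$, our piece has rate $X_{ij}$, so these times have total length at most $p_{ij}\le\sigma$. Thus at least $t-s-\sigma$ work is done on $H$ in $[s,t]$.

Let $V(X)$ and $V(x)$ be the volumes on $i$ of the jobs of $H$ released in $[s,t]$. These jobs form one segment in each row of class at most $k$. Hence
$$t-s-\sigma\le\sigma+V(X)\le\sigma+V(x)+2e\sigma .$$
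Let $f$ be the free time in $[r_j,t]$. Since $t$ is free, the fluid schedule of $x$ has finished the volume $V(x)$ by time $t$. Therefore $V(x)\le t-s-f$, and we obtain $f\le(\Lambda-1)\sigma$.

There are free times before $c_{ij}$ at which $f$ exceeds this bound. So the piece finishes by $c_{ij}$. □

**Lemma 4.4.** $\displaystyle\sum_{i,j}x_{ij}(c_{ij}-r_j)\le2B(x)+5\Lambda L\,U(x)$.

*Proof.* Let $\mu_{ik}(t)$ be the sum of $x_{ij}$ over the jobs of row $(i,k)$ with $r_j\le t<c_{ij}$. The left side equals $\sum_{(i,k)}\int\mu_{ik}(t)\,dt$.

Suppose $\mu_{ik}(t)>0$, and let $j$ be the first job of the row with $r_j\le t<c_{ij}$. The fluid schedule processes later jobs of the row only after $r_j$, and only at times free for $(i,j)$. So they have received at most $\Lambda\sigma_{ik}$ processing by time $t$. The volume of $j$ and of the later jobs released by $t$ is thus at most $(\Lambda+1)\sigma_{ik}+W_{ik}(t,x)$. All processing times in the row exceed $\sigma_{ik}/2$, so
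$$\mu_{ik}(t)\le2(\Lambda+1)+2W_{ik}(t,x)/\sigma_{ik}.$$
The times at which the machines are busy in the fluid schedule therefore contribute at most $2(\Lambda+1)L\,U(x)+2B(x)$.

An idle time of machine $i$ is free for all of its pairs. So $[r_j,c_{ij})$ contains at most $\Lambda\sigma_{ik}\le2\Lambda p_{ij}$ idle time, and idle times contribute at most $2\Lambda U(x)$. Adding the two contributions and using $\Lambda\ge3$ proves the lemma. □

*Proof of Theorem 1.1.* Sample $X$ by Lemma 4.2 and schedule it by Lemma 4.3, with $e=25+4\lceil\log_2(1/\eta)\rceil$. The flow-time of $j$ is at most the sum of $c_{ij}-r_j$ over its pieces. The deadlines do not depend on $X$, so the expected total flow-time is at most
$$\sum_{i,j}\Pr[X_{ij}>0]\,(c_{ij}-r_j)\le4B(x)+10\Lambda L\,U(x).$$
The expected processing time is $U(x)$. Each job has more than one piece with probability at most $\eta$. Apply Corollary 3.2 with $\gamma=\log_2(1/\eta)$. □

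*Proof of Theorem 1.2(b).* We use the following result of Aden-Ali [1]. Given $T$ vectors in the Euclidean unit ball of $\mathbb R^N$, a randomized polynomial time algorithm finds signs $\pm1$ such that, with probability at least $1/2$, all signed prefix sums have $\ell_\infty$-norm $O(\sqrt{\log(2NT)})$.

Repeat this algorithm until it succeeds, and then negate all signs with probability $1/2$. Use this procedure, on the vectors scaled by $1/2$, in place of Lemma 4.1 in the proof of Lemma 4.2. Each phase has at most $n^2$ vectors, which involve at most $2n^2$ rows. So the excess is $e=O(\sqrt{\log n})$.

No job becomes inactive. Hence $X$ is integral and $\Pr[X_{ij}>0]=x_{ij}$. Conclude as above, with $\gamma=\sqrt{\log n}$. □

## 5 Subset Related Machines without Migration

On subset related machines, a job has the same class $k$ on all of its machines, given by $2^{k-1}<p_j\le2^k$. We use this to round a complete assignment $x$ to an integral one.

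**Theorem 5.1.** *On subset related machines, we can compute deterministically in polynomial time an integral assignment $X$ of the same jobs as $x$, with $U(X)\le U(x)$ and $B(X)\le B(x)+22L\,U(x)$.*

This implies Theorem 1.2(a). Apply Lemmas 4.3 and 4.4 with $X$ in place of $x$ and $e=0$. They give a non-migratory schedule of total flow-time at most $2B(X)+15L\,U(X)$. Then use Corollary 3.2 with $\gamma=1$.

**Periods.** Let $\iota_i(t)$ be the idle time of machine $i$ during $[0,t]$ in the fluid schedule of $x$. A *period* of row $(i,k)$ is a maximal time interval on which $\lfloor\iota_i(t)/(3L\sigma_{ik})\rfloor$ is constant. Each period contains $3L\sigma_{ik}$ idle time.

For each class $k$, form a bipartite graph between the jobs of class $k$ and the periods of the rows of class $k$. If $x_{ij}>0$, join $j$ to the period of row $(i,k)$ that contains $r_j$, by an edge of *weight* $p_jx_{ij}$. Let $\omega(v)$ be the total weight at period $v$. Only periods that have an edge need to be computed. A *prefix* of a period is an initial part of its edges in job order.

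**Lemma 5.2.** *The weights can be changed so that their support is a forest and the total at every vertex is preserved. Moreover, the weight of each prefix of a period $v$ drops by at most $\min\{2^k,\omega(v)\}$.*

*Proof.* The *core* is what remains of the current support after repeatedly deleting vertices of degree at most one. While the core is non-empty, walk in it, starting from a job. Leave a job by any edge other than the arrival edge, and mark that edge $-$. Leave a period by its earliest core edge other than the arrival edge, and mark that edge $+$. Stop at the first repeated vertex. This gives a simple cycle with alternating marks.

At each period on the cycle, one of the following holds:

- the $+$ edge precedes the $-$ edge;
- the $-$ and $+$ edges are the first and second core edges of the period.

This follows directly from the rule, except possibly when the walk closes at that period. In that case the closing edge differs from the first arrival edge, because no job was repeated. By the choice of the $+$ edge, the closing edge comes after it.

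Move weight from the $-$ edges to the $+$ edges until some edge vanishes, and repeat. All totals are preserved, and the core only shrinks.

Fix a prefix of $v$. While it contains at least two core edges, its weight cannot decrease. Afterwards at most one of its edges ever changes. That edge has weight between 0 and $\min\{2^k,\omega(v)\}$ throughout, which gives the bound. □

This step preserves $U$, since it preserves the total of each period.

**Lemma 5.3.** *The forest can be rounded to an integral assignment without increasing $U$. In each period, the weight of any set of consecutive jobs grows by at most $3\cdot2^k$.*

*Proof.* Root each tree at a period. For each job, move all weight on its child edges to the child on the fastest machine. Call a job *split* if it still has two edges of positive weight.

For each period $v$, repeatedly take its two earliest split children. Move weight onto $v$ for one of them, and the same amount off $v$ for the other. Choose the direction that does not increase $U$, and continue until one of the two is no longer split. If one split child remains at the end, put it on the faster of its two machines.

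A prefix of the children of $v$ keeps its weight on $v$ as long as it contains two split jobs. After that, at most one of its jobs changes. So its weight changes by at most $2^k$, and that of any set of consecutive children by at most $2\cdot2^k$. The parent job of $v$ adds at most $2^k$. □

*Proof of Theorem 5.1.* Let $X$ be the result of the two lemmas. Let $2^kD_{ik}(t)$ be the change made by Lemma 5.2 to the weight of the jobs of row $(i,k)$ released by time $t$. Earlier periods keep their totals. So if $t$ lies in period $v$, then
$$D_{ik}(t)\ge-\min\{1,\omega(v)/2^k\}.\tag{2}$$
The same bound holds for the jobs released strictly before $t$.

Fix $s\le t$ and put $\iota=\iota_i(t)-\iota_i(s)$. The interval $[s,t]$ meets at most $2+\iota/(3L\sigma_{ik})$ periods of the row. Weight $2^k$ on machine $i$ corresponds to volume $\sigma_{ik}$. So (2) and Lemma 5.3 give
$$A_{ik}([s,t],X)\le A_{ik}([s,t],x)+(7+D_{ik}(t))\sigma_{ik}+\iota/L .$$
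The fluid schedule of $x$ does $t-s-\iota$ work on machine $i$ in $[s,t]$. Therefore
$$\sum_{h\le k}A_{ih}([s,t],x)-(t-s)+\iota\le W_{ik}(t,x).$$
Write $D^+$ and $D^-$ for the positive and negative parts of $D$. A machine has at most $L$ rows, so (1) yields
$$W_{ik}(t,X)\le W_{ik}(t,x)+\sum_{h\le k}(7+D^+_{ih}(t))\sigma_{ih}.$$
Integrating as in Lemma 2.2,
$$B(X)\le B(x)+14L\,U(X)+2\sum_{(i,k)}\int D^+_{ik}(t)\,dt.\tag{3}$$

Lemma 5.2 preserves the total of every job. Hence $\sum_iD_{ik}(t)=0$ for all $k$ and $t$, and we may replace $D^+$ by $D^-$ in (3). By (2), the integral of $D^-_{ik}$ over a period $v$ is at most its busy time plus
$$3L\sigma_{ik}\,\omega(v)/2^k=3L\,\omega(v)/s_i .$$
Over all periods of all rows, the busy times sum to at most $L\,U(x)$ and the other terms to $3L\,U(x)$. Substituting in (3) proves the theorem. □

## 6 Hardness of Approximation

We use the gap version of bounded three-dimensional matching due to Petrank [17]. There are constants $\beta$ and $\delta>0$ such that, given $m\le\beta q$ triples covering $3q$ elements, it is NP-hard to distinguish the following cases:

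- **Yes:** there are $q$ disjoint triples.
- **No:** there are at most $(1-\delta)q$ disjoint triples.

In the No case, any $f$ triples cover at most
$$2f+(1-\delta)q\tag{4}$$
elements. Indeed, take a maximal disjoint subfamily; every other triple adds at most two elements.

*Proof of Theorem 1.3(a).* Create one machine per triple. Let $R=1+\lceil12\beta/\delta\rceil$, and let $K\ge1$ be a parameter. For $h=1,\dots,K$ put $u_h=R^{K+1-h}$. Put $t_1=0$, $t_{h+1}=t_h+3u_h$ and $T=t_{K+1}$. The jobs are as follows.

- At time $t_h$, each element releases a job of size $u_h$, allowed on the triples that contain it.
- At time $t_h$, each machine gets a *blocker* of size $3u_h$, allowed only on that machine.
- At each of the times $T,T+1,\dots,2T-1$, each machine gets a unit *stream job*, allowed only on that machine.

Blockers have profit 1, and all other jobs have profit $Km+1$. The target is the total profit of the non-blockers plus $K(m-q)$. Thus every non-blocker must be scheduled, and at most $Kq$ blockers may be rejected.

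In the Yes case, run the element jobs of each phase on the $q$ disjoint triples, and run the blockers on the other machines. Every phase finishes before the next begins. This schedule is non-migratory and has total flow-time at most $4mT\le4\beta qT$.

In the No case, consider any feasible schedule, possibly migratory. Let $f_h$ be the number of rejected blockers of phase $h$. Let $z_h$ be the number of elements that the corresponding triples do not cover. By (4), $z_h\ge\delta q+2(q-f_h)$. Hence $\sum_hz_h\ge\delta qK$.

Fix $t\in[T,2T)$ and a phase $h$. Consider the $m'=m-f_h$ machines whose blockers of phase $h$ are accepted. These blockers, the $z_h$ uncovered element jobs, and these machines' stream jobs can run nowhere else. Their volume released in $[t_h,t]$ is at least
$$3u_hm'+z_hu_h+m'(t-T).$$
Since $T-t_{h+1}\le3u_h/(R-1)$, the capacity of these machines in $[t_h,t]$ is at most
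$$m'\big(3u_h+3u_h/(R-1)+t-T\big).$$
So at least $u_h(z_h-\delta q/4)$ of this volume is unfinished at time $t$.

Let $N_h$ count the unfinished accepted jobs of phase $h$, and let $N_0$ count the released unfinished stream jobs. Then
$$3N_h+N_0/u_h\ge z_h-\delta q/4 .$$
Summing over $h$ and using $\sum_h1/u_h\le1$ gives $N_0+\sum_{h\ge1}N_h\ge\delta qK/4$. The total flow-time is therefore at least $\delta qKT/4$.

The gap between the two cases is at least $\delta K/(16\beta)$, and $P=3R^K$. Constant values of $K$ give the bound in terms of $P$. For $K=\lceil\log_2q\rceil$, the number of jobs is polynomial in $q$ and the gap is $\Omega(\log n)$. □

*Proof of Theorem 1.3(b).* Use one machine. Release one unit job per triple at time 0, and one unit stream job at each of the times $q,\dots,q+q^2-1$. For each element, one constraint demands a triple that contains it. One more constraint demands all stream jobs. Thus $d=3q+1$.

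In the Yes case, the total flow-time is at most $2q^2$. In the No case, (4) forces at least $q+\delta q/2$ triple jobs to be accepted. Then at least $\delta q/2$ jobs are unfinished throughout $[q,q+q^2)$, and the total flow-time is at least $\delta q^3/2$. The gap is $\delta q/4=\Omega(d)$. □
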